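# On Tractable Verification Queries for Separately Compiled Classifiers: Three Dichotomies and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Many verification queries about a multi-label classifier are easy once all its labels have been compiled into one tractable circuit. We determine which ones remain easy when a fixed number of classifiers are compiled separately. Given a fixed constraint $R$ on their labels, the query asks whether some instance violates $R$. For DNNF circuits, it is in P if $R$ is a product of unary constraints. For d-DNNF circuits, and for Decision-DNNF circuits with intermediate variables, it is in RP if $R$ is a system of linear congruences. For OBDDs without intermediate variables, each with its own variable order, it is in P if $R$ satisfies a combinatorial condition that we call cube-closedness. In every other case, for each of these languages, the query is NP-complete. The three classes of constraints are strictly increasing, already for Boolean labels. For OBDDs and every fixed cube-closed constraint, linear or not, we also give a fully polynomial randomized approximation scheme for the number of violations, although exact counting is #P-hard as soon as $R$ depends on two labels.

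## 1 Introduction

Before relying on a classifier, a user wants to know whether its predictions comply with what is known about the classes. Does every instance receive exactly one label? Is every member of a class also placed in its superclass? Does a retrained model agree with its predecessor? Testing a sample cannot settle such questions, since the offending instances may be exponentially rare.

Audemard, Koriche, and Marquis (2020) address questions of this kind through knowledge compilation. They represent a multi-label classifier by one circuit over its features, its labels and some intermediate variables. They then give conditions on the language of this circuit that suffice, for example, to count the ambiguous or unclassified instances and to measure the similarity of two classes. The conditions are mild because all the labels are in the same circuit: any fixed constraint on the labels can be checked by conditioning and consistency tests.

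A joint circuit is not always available. Different labels may come from different models, or may be compilable only along incompatible variable orders. Our objective is to determine what can be verified when the classifiers are compiled *separately*. We fix a constraint $R$ on the labels of $k$ classifiers and ask whether some instance violates it.

A few cases are classical. For two OBDDs with different orders, equivalence is tractable while entailment is not (Fortune, Hopcroft, and Schmidt 1978). Equivalence of d-DNNF circuits has a randomized test (Blum, Chandra, and Wegman 1980; Darwiche and Huang 2002). Linear identities over a field among a fixed number of ordered programs can be tested deterministically (Gurjar et al. 2017). These results do not say where tractability ends, or whether it always has an algebraic cause.

We locate the boundary, for every fixed $R$, in three settings:

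- With DNNF circuits, the tractable constraints are the *products* of unary constraints.
- With d-DNNF circuits, or Decision-DNNF circuits with intermediate variables, they are the *linear* constraints. Here the algorithm is randomized.
- With OBDDs without intermediate variables, they are the *cube-closed* constraints.

All other cases are NP-complete. The last class is strictly larger than the second, so tractability can hold where no linear identity expresses the constraint. For OBDDs, whenever a violation can be detected efficiently, violations can also be enumerated, optimized, sampled and counted up to any relative error.

The three boundaries come from one construction. A hard formula is hidden at one corner of a cube whose edges all have small OBDDs. Decomposability lets a classifier use any edge cover of the cube. Determinism restricts it to perfect matchings, and a variable order restricts it to parallel edges. Each restriction determines exactly which constraints can be made hard.

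After some preliminaries, Section 3 introduces the three classes of constraints. Section 4 states and proves the classification and the approximation scheme. Section 5 discusses consequences and earlier work, and Section 6 concludes.

## 2 Formal Preliminaries

**Propositional Languages.** We use the languages of the knowledge compilation map (Darwiche and Marquis 2002). A DNNF is a circuit in negation normal form in which the inputs of each $\wedge$-gate share no variable. It is a d-DNNF if the inputs of each $\vee$-gate are pairwise inconsistent, and a Decision-DNNF if each $\vee$-gate is a decision on a variable. An FBDD is a decision diagram that tests each variable at most once on each path. An OBDD is an FBDD whose paths all respect one variable order. In the list OBDD, FBDD, Decision-DNNF, d-DNNF, DNNF, each language translates in linear time into the next.

All these languages support conditioning and consistency testing in polynomial time. For d-DNNF, weighted model counting over any commutative ring takes polynomially many ring operations (Darwiche 2001; Kimmig, Van den Broeck, and De Raedt 2017).

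**Compiled Classifiers.** Let $X=\{x_1,\dots,x_n\}$ be a set of Boolean features. An *instance* is an assignment to $X$. A *classifier* is a map $h$ from instances to a finite nonempty set of labels.

Following Audemard, Koriche, and Marquis (2020), we represent $h$ by a circuit $\Sigma$ over $X\cup Y\cup Z$, where $Y$ encodes the label and $Z$ contains intermediate variables. Every instance $\boldsymbol x$ must extend to exactly one model of $\Sigma$, and in this model $Y$ encodes $h(\boldsymbol x)$. This property, like determinism, is a promise on the input. All our reductions respect it.

For OBDD we require $Z=\varnothing$. As the label set is fixed, such a representation is polynomially equivalent to an *ordered diagram*: an OBDD over $X$ whose sinks carry labels. To obtain it, condition $\Sigma$ on each label and take the product of the resulting diagrams.

We write $\alpha\beta$ for the union of two assignments to disjoint sets of variables.

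**Approximate Counting.** An FPRAS for a quantity $N$ returns, with probability at least $3/4$, a value within a factor $1\pm\varepsilon$ of $N$. Its running time is polynomial in the input size and $1/\varepsilon$. We use the following consequence of the results of Sinclair and Jerrum (1989) on self-reducible relations.

**Fact 1.** *Consider descriptions of sets $W\subseteq\{0,1\}^n$ for which membership can be tested in polynomial time, and which can be conditioned on a variable in polynomial time without growing. Suppose that a polynomial-time randomized algorithm estimates $|W|$ within a factor polynomial in the size of the description, with probability at least $3/4$. Then $|W|$ has an FPRAS, and nonempty sets $W$ have a fully polynomial almost uniform sampler.*

## 3 Constraints on Labels

Fix $k\ge1$ and label sets $D_1,\dots,D_k$, and let $D=D_1\times\dots\times D_k$. A *constraint* is a set $R\subseteq D$. Given classifiers $h_1,\dots,h_k$ over $X$, a *violation* is an instance $\boldsymbol x$ such that $(h_1(\boldsymbol x),\dots,h_k(\boldsymbol x))\notin R$. We write $W$ for the set of violations.

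The elements of $\{0,1\}^r$ are the *corners* of the $r$-dimensional cube. An *edge in direction $i$* is a pair of corners that differ exactly in coordinate $i$. A *trap* for $R$ is a map $\Phi=(\Phi_1,\dots,\Phi_k):\{0,1\}^r\to D$ such that $\Phi(\mathbf 0)\notin R$ and $\Phi(c)\in R$ for every $c\ne\mathbf 0$.

We say that $R$ is:

- a **product** if $R=R_1\times\dots\times R_k$ for some sets $R_j\subseteq D_j$;
- **linear** if it is the solution set of finitely many congruences $\sum_j\lambda_j(t_j)\equiv0\pmod q$, where each congruence has its own prime power $q$ and its own maps $\lambda_j:D_j\to\mathbb Z$;
- **cube-closed** if it has no $k$-dimensional trap in which, for every $j$, $\Phi_j(c)$ is independent of $c_j$.

**Example 1.** *Let the labels be Boolean and $k\ge2$. The constraint "exactly one label is set" is linear, as one sees by counting modulo a prime larger than $k$. For $k=2$, so is "the two labels are equal". Neither is a product.*

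*The constraint "at most one label is set" is not cube-closed. Let $\Phi_1(c)=1$ exactly when $c_2=\dots=c_k=0$, let $\Phi_2(c)=1-c_1$, and let the other coordinates be $0$. This is a trap of the forbidden kind. Complementing $\Phi_1$ and $\Phi_2$ gives one for "at least one label is set". For $k=2$, complementing only $\Phi_2$ gives one for "the first label implies the second".*

For $t\in D$, let $e(t)$ be its one-hot encoding. This integer vector has one block for each $j$, indexed by $D_j$, with a single $1$ at position $t_j$. Let $\Lambda(R)$ be the set of integer combinations of the vectors $e(t)$ with $t\in R$.

**Proposition 1.** *$R$ is linear if and only if every $u\in D$ with $e(u)\in\Lambda(R)$ belongs to $R$. Every product is linear, and every linear constraint is cube-closed.*

*Proof.* Each congruence is a homogeneous linear condition on $e(t)$. If it holds on $R$, it holds on $\Lambda(R)$, which proves one direction.

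Conversely, suppose that $R=\{t: e(t)\in\Lambda(R)\}$. The quotient of the ambient lattice by $\Lambda(R)$ is a finitely generated abelian group. It is therefore a product of copies of $\mathbb Z$ and of cyclic groups of prime power order. The vanishing of the image of $e(t)$ in each factor is an equation or a congruence of the required form. Since $D$ is finite, each equation can be replaced by a congruence modulo a large prime.

If $e(u)\in\Lambda(R)$, then each $u_j$ is the $j$th label of some tuple of $R$. When $R$ is a product, this gives $u\in R$.

Finally, if each $\Phi_j$ is independent of $c_j$, then
$$\sum_{c\in\{0,1\}^k}(-1)^{c_1+\dots+c_k}\,e(\Phi(c))=0,\tag{1}$$
because in block $j$ the terms cancel along the edges in direction $j$. If all the corners other than $\mathbf 0$ are mapped into $R$, we get $e(\Phi(\mathbf 0))\in\Lambda(R)$. So a linear $R$ has no forbidden trap. ∎

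The last inclusion is strict, even for Boolean labels. Arrange nine labels in a $3\times3$ matrix, and identify each *line* (a row or a column) with its indicator matrix. Let $R_9$ consist of the three rows and the first two columns.

**Proposition 2.** *$R_9$ is cube-closed but not linear.*

*Proof.* Call the rows $r_1,r_2,r_3$ and the columns $s_1,s_2,s_3$. We have $e(s_3)=e(r_1)+e(r_2)+e(r_3)-e(s_1)-e(s_2)$, so $R_9$ is not linear.

Suppose that $\Phi$ is a forbidden trap. Its directions are the nine cells $(a,b)$. By (1), $\Phi(\mathbf 0)$ is a combination of lines with coefficients summing to $1$. Its entries therefore have the form $\rho_a+\kappa_b$ and sum to $3$. A 0/1 matrix of this form depends only on $a$ or only on $b$. Hence $\Phi(\mathbf 0)$ is a line, which must be $s_3$.

For each line $v$, let $f_v$ be the indicator function of $\Phi^{-1}(v)$. Write it as a multilinear polynomial in the variables $1-c_{ab}$, and identify monomials with sets of cells. Then $\delta=f_{s_3}$ is the monomial of all nine cells. Moreover, $\sum_v f_v=1$, and $f_{r_a}+f_{s_b}=\Phi_{ab}$ has no monomial containing $(a,b)$.

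As functions on the cube, $(f_{r_1}+\delta)(f_{r_2}+\delta)=\delta$. So there are monomials $T$ of $f_{r_1}+\delta$ and $T'$ of $f_{r_2}+\delta$ that together contain all the cells. Let $\xi(v)$ be the coefficient of $T$ in $f_v$ if $v$ is a row, and its opposite if $v$ is a column. Define $\xi'$ from $T'$ in the same way.

We have $\xi(r_1)\ne\xi(s_3)$ and $\xi'(r_2)\ne\xi'(s_3)$, so neither function is constant. Also, $\xi(r_a)=\xi(s_b)$ for $(a,b)\in T$, and likewise for $\xi'$ and $T'$. Thus neither $T$ nor $T'$ contains all the cells, and so neither is empty.

Associate with each line $v$ the point $(\xi(v),\xi'(v))$. Every row point shares a coordinate with every column point. Since $\sum_vf_v=1$ and $T,T'$ are nonempty, the three row points have the same sum as the three column points.

Suppose that two row points $(\alpha,\beta)$ and $(\alpha',\beta')$ differ in both coordinates. Then each column point is $(\alpha,\beta')$ or $(\alpha',\beta)$, and there are two cases.

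- Both occur. Then each row point is $(\alpha,\beta)$ or $(\alpha',\beta')$. If $i$ rows are at $(\alpha,\beta)$ and $i'$ columns are at $(\alpha,\beta')$, equality of the sums gives $i=i'$ and $i=3-i'$. This is impossible.
- Only one occurs, say $(\alpha,\beta')$. Then the third row point is $(2\alpha-\alpha',2\beta'-\beta)$, which shares no coordinate with it.

So any two row points share a coordinate, and hence $\xi$ or $\xi'$ is constant on the rows. By symmetry, one of them is constant on the columns. If it is the same function, equality of the sums makes it constant everywhere, a contradiction.

Otherwise, say that $\xi=\alpha$ on the rows and $\xi'=\beta$ on the columns. Some column has $\xi\ne\alpha$, which forces $\xi'=\beta$ on every row. Then $\xi'$ is constant, again a contradiction. ∎

## 4 Verification Queries

Throughout this section, $k$ and $R$ are fixed. The input consists of $k$ separately compiled classifiers over $X$, and the *detection query* asks whether $W\ne\varnothing$. This query is in NP, since the labels of an instance can be computed by conditioning and consistency tests.

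**Theorem 1.** *For every fixed constraint $R$:*

1. *For DNNF classifiers, detection is in P if $R$ is a product, and NP-complete otherwise.*
2. *For d-DNNF classifiers, and for Decision-DNNF classifiers (intermediate variables being allowed), detection is in RP if $R$ is linear, and NP-complete otherwise.*
3. *For OBDD classifiers without intermediate variables, each with its own order, detection is in P if $R$ is cube-closed, and NP-complete otherwise.*

**Theorem 2.** *Let $R$ be fixed and cube-closed. For OBDD classifiers without intermediate variables, each with its own order:*

1. *Violations can be enumerated with polynomial delay. A violation minimizing a given linear function, with weights in binary, can be found in polynomial time.*
2. *The number of violations has an FPRAS, and violations have a fully polynomial almost uniform sampler.*

*Computing the number of violations exactly is #P-hard for every $R$ that depends on at least two coordinates.*

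### 4.1 Intractable Cases

**Hiding a formula at a corner.** We first build $r$ functions that are hard to handle together, although any $r-1$ of them are easy.

**Proposition 3.** *Fix $r\ge2$. From a 3-CNF formula $\varphi$ one can build, in polynomial time, a set $X$ of features and $r$ orders $<_1,\dots,<_r$ on $X$, together with a map $g=(g_1,\dots,g_r):\{0,1\}^X\to\{0,1\}^r$, such that:*

- *the instances with $g(\boldsymbol x)=\mathbf 0$ are in bijection with the models of $\varphi$;*
- *for every $i$, each function of $(g_l)_{l\ne i}$ has an ordered diagram of size $O(|\varphi|)$ for the order $<_i$, computable in polynomial time.*

*Proof.* Keep the variables of $\varphi$. For each occurrence $o$ of a variable $v$, add variables $x_{o,1},\dots,x_{o,r}$, and write $x_{o,0}=v$. Give colour $l$ to the tests $x_{o,l-1}=x_{o,l}$. Also give colour $r$ to the clauses of $\varphi$, with each occurrence $o$ replaced by $x_{o,r}$. Let $g_l=0$ exactly when all the tests of colour $l$ succeed. The first claim follows.

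The order $<_i$ has two parts. The first lists each variable $v$ of $\varphi$, followed by the sequence $x_{o,1},\dots,x_{o,i-1}$ for each of its occurrences $o$. The second lists, clause by clause, the variables $x_{o,i},\dots,x_{o,r}$ for the occurrences in that clause.

Every test of a colour other than $i$ can be evaluated in this order by remembering the current $v$ and the last $3r$ bits read. With $r-1$ further bits to record failures, this gives a diagram of constant width. ∎

In particular, for each edge $E$ of the cube, the condition $g(\boldsymbol x)\in E$ has a small OBDD.

**From traps to classifiers.** Call an edge *$j$-constant* for a trap $\Phi$ if $\Phi_j$ takes the same value at both ends.

**Proposition 4.** *Let $\Phi$ be a trap for $R$ of dimension $r\ge2$. Detection is NP-hard:*

1. *for DNNF, if for every $j$ the $j$-constant edges cover all the corners;*
2. *for Decision-DNNF with intermediate variables, if for every $j$ they contain a perfect matching of the cube;*
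3. *for OBDD, if for every $j$ they contain all the edges in some direction.*

*Proof.* Take $g$ from Proposition 3 and let $h_j=\Phi_j\circ g$. The violations are the instances with $g(\boldsymbol x)=\mathbf 0$, so one exists if and only if $\varphi$ is satisfiable. It remains to compile $h_j$.

For a $j$-constant edge $E$, let $\Sigma_E$ be an OBDD stating that $g(\boldsymbol x)\in E$ and that $Y$ encodes the value of $\Phi_j$ on $E$.

In case 1, the disjunction of the circuits $\Sigma_E$ is a DNNF representing $h_j$, with no intermediate variables.

In case 2, use $r-1$ intermediate variables to name the edges of the matching. Read these variables first, then enter the corresponding $\Sigma_E$. This is an FBDD. Since $g(\boldsymbol x)$ lies in exactly one edge of the matching, each instance extends to exactly one model.

In case 3, $h_j$ is independent of some $g_i$, and Proposition 3 applies directly. ∎

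**Finding the traps.** If $R$ is not cube-closed, then $k\ge2$ and the definition supplies a trap as in case 3. We now supply the other two.

**Proposition 5.** *If $R$ is not a product, it has a trap as in case 1 of Proposition 4. If $R$ is not linear, it has a trap as in case 2.*

*Proof.* We identify corners with sets of directions, so that $\mathbf 0$ is $\varnothing$.

Suppose that $R$ is not a product. There are $u\notin R$ and $t^1,\dots,t^k\in R$ such that $t^j_j=u_j$ for every $j$. Use directions $\alpha_1,\dots,\alpha_k,\omega,\eta$. Map $\varnothing$ to $u$, map $\{\alpha_j\}$ and $\{\alpha_j,\omega\}$ to $t^j$, and map all the remaining corners to $t^1$.

The edge from $\varnothing$ to $\{\alpha_j\}$ is $j$-constant. Every other corner has a neighbour with the same image. For $\{\alpha_j\}$, $\{\alpha_j,\omega\}$ and the corners containing $\eta$, this neighbour is in direction $\omega$. For the rest, it is in direction $\eta$. So case 1 applies.

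Now suppose that $R$ is not linear. By Proposition 1, some $u\notin R$ has $e(u)\in\Lambda(R)$. Move the negative terms of this combination to the other side, and sum the entries of one block to compare the numbers of terms. We obtain
$$e(t^1)+\dots+e(t^m)=e(v^1)+\dots+e(v^m),\tag{2}$$
where $v^m=u$ and all the other tuples belong to $R$, with repetitions allowed.

Use directions $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_{m-1},\omega,\eta$. Put $A_a=\{\alpha_a\}$, $B_m=\varnothing$, and $B_b=\{\beta_b,\omega\}$ for $b<m$. Join $A_a$ to $B_m$ by a single edge, and to $B_b$, for $b<m$, by the path
$$A_a,\quad\{\alpha_a,\beta_b\},\quad\{\alpha_a,\beta_b,\omega\},\quad B_b.$$
These paths have pairwise disjoint interiors. Let $H$ be the set of their corners.

Every permutation $\pi$ of $\{1,\dots,m\}$ gives a perfect matching $M_\pi$ of $H$. Take the perfect matching of each path from $A_a$ to $B_{\pi(a)}$, and match the two inner corners, if any, of every other path.

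The complement of $H$ also has a perfect matching. Match the corners $S\cup\{\eta\}$ with $S\in H$ by a copy of some $M_\pi$, and match the remaining corners in direction $\eta$.

Define $\Phi$ as follows. Map $B_b$ to $v^b$. Map $A_a$, and the inner corners of all the paths leaving it, to $t^a$. Map the complement of $H$ to $t^1$. This is a trap.

For each $j$, block $j$ of (2) gives a permutation $\pi$ with $t^a_j=v^{\pi(a)}_j$ for all $a$. The edges of $M_\pi$ and those matching the complement of $H$ are then all $j$-constant. So case 2 applies. ∎

This proves all the hardness claims of Theorem 1.

**Counting violations exactly.** The same construction gives the last claim of Theorem 2.

**Proposition 6.** *If $R$ depends on at least two coordinates, computing $|W|$ for OBDD classifiers is #P-hard under Turing reductions.*

*Proof.* The indicator function of $R$ is not a sum of unary functions, since such a sum with two nonconstant terms takes at least three values. So it has a nonzero mixed difference. That is, we can fix all but two coordinates, and choose two labels for each of those two, so that the alternating sum of the four values of the indicator is nonzero.

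Apply Proposition 3 with $r=2$. Let the two classifiers choose between their two labels according to $g_1$ and $g_2$ respectively, and let the others be constant. Then
$$|W|=c_0\,2^{|X|}+c_1\,|g_1^{-1}(0)|+c_2\,|g_2^{-1}(0)|+c_3\,|g^{-1}(\mathbf 0)|$$
for known constants with $c_3\ne0$. The first three terms are computable in polynomial time. So $|W|$ determines the number of models of $\varphi$. ∎

### 4.2 Detecting and Enumerating Violations

**Products and linear constraints.** These cases follow from standard techniques. The second is the fingerprinting method of Blum, Chandra, and Wegman (1980).

**Proposition 7.** *Detection is in P for DNNF when $R$ is a product, and in RP for d-DNNF when $R$ is linear.*

*Proof.* For a product, test for each $j$ and each label $d\notin R_j$ whether the $j$th circuit, conditioned on $d$, is consistent.

For a linear constraint, treat each congruence separately. Let its modulus be $q=p^\nu$. Let $P_{j,d}(\xi_1,\dots,\xi_n)$ be the multilinear polynomial that agrees with the indicator of $h_j(\boldsymbol x)=d$ on instances. It can be evaluated in any commutative ring by weighted model counting. Condition on the label $d$, give $x_i$ and $\neg x_i$ the weights $\xi_i$ and $1-\xi_i$, and give weight $1$ to all the literals over $Z$. This is correct because each instance has a unique extension.

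The congruence holds on all instances if and only if $q$ divides all the coefficients of
$$P=\sum_{j}\sum_{d\in D_j}\lambda_j(d)\,P_{j,d}.$$
By exhaustive search, find a monic $f\in\mathbb Z[y]$ of degree $O(\log n)$ that is irreducible modulo $p$ and satisfies $p^{\deg f}\ge2n$. Evaluate $P$ at a uniformly random point $\xi$ over the ring $A=\mathbb Z[y]/(q,f)$.

If the congruence always holds, the result is $0$. Otherwise $P=p^aP'$, with $a<\nu$ and $P'$ nonzero modulo $p$. The field $A/pA$ has at least $2n$ elements, and $P'$ has degree at most $n$. By the Schwartz–Zippel lemma, $P'(\xi)\notin pA$ with probability at least $1/2$. In that case $P(\xi)\ne0$, since $A$ is a free $\mathbb Z/q\mathbb Z$-module. ∎

**Boxes.** In the rest of Section 4, $R$ is cube-closed, $n\geq1$, and the classifiers are ordered diagrams with at most $s$ nodes each. Proposition 2 shows that we cannot rely on a linear identity. Instead, we build cubes of instances, one direction at a time.

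For $0\le j\le k$, a *$j$-box* is a list $\mathcal B=((p_1,q_1),\dots,(p_j,q_j))$ with the following properties.

- The two assignments $p_i$ and $q_i$ have the same set of features, and these $j$ sets are pairwise disjoint. The other features are *free*, and they form a set $V$.
- For $c\in\{0,1\}^j$, let $\gamma_c$ be the assignment that uses $p_i$ when $c_i=0$ and $q_i$ when $c_i=1$. For every $i\le j$ and every assignment $z$ to $V$, the label $h_i(\gamma_cz)$ is independent of $c_i$.

The empty list is a $0$-box.

For $j<k$, let $V_t$ consist of the first $t$ free features in the order of $h_{j+1}$. Given an assignment $\alpha$ to $V_t$, follow the diagram of $h_{j+1}$ on $\gamma_c\alpha$ until it reaches a sink or a test of an unassigned feature. The tuple of nodes so reached, one for each $c$, is the *signature* of $\alpha$. For each $t$ there are at most $S_j=s^{2^j}$ signatures.

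**Proposition 8.** *Let $\mathcal B$ be a $j$-box.*

1. *If $j<k$ and two assignments $\alpha,\beta$ to $V_t$ have the same signature, then appending $(\alpha,\beta)$ to $\mathcal B$ gives a $(j+1)$-box, denoted by $\mathcal B+(\alpha,\beta)$.*
2. *If $j=k$ and $\gamma_{\mathbf 0}z\in W$, then $\gamma_cz\in W$ for some $c\ne\mathbf 0$.*

*Proof.* Every unassigned feature comes after all of $V_t$ in the order of $h_{j+1}$. So no feature of $V_t$ is tested at or below a node of the signature. Hence $h_{j+1}(\gamma_c\alpha z)=h_{j+1}(\gamma_c\beta z)$ for all $c$ and $z$. The conditions for $i\le j$ are inherited, because they hold for every assignment to $V$. This proves the first claim.

If the second claim failed, the map $c\mapsto(h_1(\gamma_cz),\dots,h_k(\gamma_cz))$ would be a forbidden trap. ∎

**Finding a best violation.** Given integer weights $w_1,\dots,w_n$, define the *cost* of a partial assignment as the sum of $2^nw_i+2^{i-1}$ over the features $x_i$ that it sets to $1$. Distinct assignments to the same features have distinct costs. A cheapest violation minimizes $\sum_iw_ix_i$.

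**Proposition 9.** *From the diagrams and the weights, one can compute in polynomial time a list of at most $(2n)^ks^{2^k}$ instances with the following property. For every cube-closed $R$ that has a violation, the list contains the cheapest one.*

*Proof.* The procedure $\mathrm{Search}(\mathcal B)$ does nothing on a $k$-box. On a $j$-box with $j<k$, it starts with the list $L_0$ containing only the empty assignment. For $t=1,\dots,|V|$, it proceeds as follows.

1. Let $C_t$ contain both extensions to $V_t$ of each member of $L_{t-1}$.
2. Let $L_t$ contain the cheapest member of $C_t$ for each signature.
3. For every $\alpha\in C_t\setminus L_t$, call $\mathrm{Search}(\mathcal B+(\alpha,\beta))$, where $\beta\in L_t$ has the signature of $\alpha$.

At the end, it outputs $\gamma_{\mathbf 0}\alpha$ for every $\alpha\in L_{|V|}$.

A call on a $j$-box makes at most $2nS_j$ recursive calls and outputs at most $S_j$ instances. Starting from the empty box, this gives the stated bounds.

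Let $\boldsymbol x$ be the cheapest violation. Call a box *suitable* if $\boldsymbol x$ extends $\gamma_{\mathbf 0}$ and each $q_i$ is cheaper than $p_i$. The empty box is suitable. No $k$-box is suitable, since Proposition 8 would give a cheaper violation.

Consider a call on a suitable box. If $\boldsymbol x|_V\in L_{|V|}$, then $\boldsymbol x$ is output. Otherwise, take the first $t$ for which $\alpha=\boldsymbol x|_{V_t}$ is not in $L_t$. Then $\alpha\in C_t$, and the recursive call for $\alpha$ is on a suitable box. Such a chain of calls cannot reach depth $k$, so $\boldsymbol x$ is output. ∎

Evaluating the classifiers on this list solves detection and optimization. Since ordered diagrams are closed under conditioning, backtracking on the features, with a detection test at each branch, enumerates $W$ with polynomial delay. This completes the proofs of Theorem 1 and of item 1 of Theorem 2.

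### 4.3 Counting Violations

For a partial assignment $\gamma$, let $N(\gamma)$ be the number of violations extending it. For a box $\mathcal B$, put
$$a(\mathcal B)=N(\gamma_{\mathbf 0}),\qquad b(\mathcal B)=\sum_{c\ne\mathbf 0}N(\gamma_c).$$

Proposition 8 bounds the violations at one corner by those at the other corners. Applying such a bound afresh at each feature would lose an exponential factor. We avoid this by keeping many weighted representatives of each signature and discarding the other assignments at random. Either the random choices barely change the weighted number of violations, or some assignment carries a large share of that number. In the latter case, a recursive call detects the share.

**Proposition 10.** *For each $j\le k$, there are an integer $K_j$, polynomially bounded in $n$ and $s$, and a polynomial-time randomized procedure $\mathrm{Est}$ on $j$-boxes, whose output $Z\ge0$ satisfies*
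$$\mathbb E[Z]\le K_j\,a(\mathcal B),\qquad\Pr\big[a(\mathcal B)\le K_j\,(Z+b(\mathcal B))\big]\ge\tfrac12.$$

*Proof.* We use downward induction on $j$. For $j=k$, Proposition 8 gives $a(\mathcal B)\le b(\mathcal B)$, so we take $Z=0$ and $K_k=1$.

For $j<k$, write $a=a(\mathcal B)$ and $b=b(\mathcal B)$, and put
$$K=K_{j+1},\qquad\ell=256nK,\qquad Q=2n(n+1)\ell^2S_j,\qquad\tau=\lceil\log_2(8Q)\rceil.$$

*The procedure.* Each assignment $\alpha$ in a list carries a mass $m(\alpha)$. The list $L_0$ contains the empty assignment, with mass $1$. For $t=1,\dots,|V|$, do the following.

1. Let $C_t$ contain both extensions to $V_t$ of each member of $L_{t-1}$. Each extension inherits the mass of that member.
2. For each signature, *protect* the $\ell$ heaviest members of $C_t$ with that signature, or all of them if there are fewer than $\ell$.
3. For each unprotected $\alpha$ and each protected $\beta$ with the same signature, let $Z_{\alpha,\beta}$ be the sum of $\tau$ independent runs of $\mathrm{Est}(\mathcal B+(\alpha,\beta))$.
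4. Pair up the unprotected members, leaving at most one unpaired. In each pair, keep one member chosen by a fair coin, and double its mass. These survivors, the unpaired member and the protected members form $L_t$.

Return
$$Z=\sum_{\alpha\in L_{|V|}}m(\alpha)N(\gamma_{\mathbf 0}\alpha)+\sum_{t,\alpha,\beta}m(\alpha)Z_{\alpha,\beta},$$
where the second sum uses the masses in $C_t$. The first sum is computable, since each $\gamma_{\mathbf 0}\alpha$ occurring in it is a complete instance.

We have $|L_t|\le|L_{t-1}|+(\ell S_j+1)/2$, so $|C_t|\le2(n+1)\ell S_j$. Thus step 3 handles at most $Q$ pairs in total. The masses are at most $2^n$, and the running time is polynomial.

*The expectation.* Define
$$M_t=\sum_{\alpha\in L_t}m(\alpha)N(\gamma_{\mathbf 0}\alpha),\qquad O_t=\sum_{\alpha\in L_t}m(\alpha)\sum_{c\ne\mathbf 0}N(\gamma_c\alpha).$$
The same sums taken over $C_{t+1}$ also equal $M_t$ and $O_t$. Step 4 preserves both in expectation, and the recursive calls do not affect the lists. So $(M_t)$ and $(O_t)$ are nonnegative martingales, with $M_0=a$ and $O_0=b$.

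By induction, given the lists, $Z_{\alpha,\beta}$ has expectation at most $\tau K\,N(\gamma_{\mathbf 0}\alpha)$. Hence
$$\mathbb E[Z]\le(1+n\ell\tau K)\,a.\tag{3}$$

*A stopping time.* For the second inequality, we may assume that $a>0$. The *share* of a member $\alpha$ of $C_t$ is $m(\alpha)N(\gamma_{\mathbf 0}\alpha)$. Call $\alpha$ *large* if it is unprotected and its share exceeds $a/(64n)$.

Let $T$ be the first $t\ge0$ such that $t=|V|$, or $M_t>2a$, or $C_{t+1}$ has a large member. This is a stopping time, since $L_t$ determines $C_{t+1}$.

A pair with shares $u$ and $v$ contributes $\pm(u-v)$ to $M_{t+1}-M_t$, with independent signs for different pairs. For $t<T$, the conditional variance of this increment is therefore at most
$$\sum_{\text{pairs}}(u^2+v^2)\le\frac{a}{64n}\,M_t\le\frac{a^2}{32n}.$$
It follows that $\mathbb E[(M_T-a)^2]\le a^2/32$.

Each of the following events fails with probability at most $1/8$.

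- **(i)** $|M_T-a|\le a/2$. This is Chebyshev's inequality.
- **(ii)** $O_t\le8b$ for all $t$. This is the maximal inequality for nonnegative martingales.
- **(iii)** Every box $\mathcal B'=\mathcal B+(\alpha,\beta)$ of step 3 satisfies $a(\mathcal B')\le K(Z_{\alpha,\beta}+b(\mathcal B'))$. Given the lists, each box fails with probability at most $2^{-\tau}$, and there are at most $Q$ boxes.

So all three hold with probability at least $5/8$. Assume that they do.

*The lower bound.* If $T=|V|$, then $Z\ge M_T\ge a/2$.

Otherwise, (i) gives $M_T\le2a$, so $C_{T+1}$ has a large member $\alpha$. There are $\ell$ protected members with its signature, and each is at least as heavy as $\alpha$. Their shares sum to at most $2a$. One of them, $\beta$, thus has share at most $2a/\ell$.

For $\mathcal B'=\mathcal B+(\alpha,\beta)$, we have $a(\mathcal B')=N(\gamma_{\mathbf 0}\alpha)$ and
$$b(\mathcal B')=N(\gamma_{\mathbf 0}\beta)+\sum_{c\ne\mathbf 0}\big(N(\gamma_c\alpha)+N(\gamma_c\beta)\big).$$
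Since $m(\alpha)\le m(\beta)$, event (ii) gives
$$m(\alpha)\,b(\mathcal B')\le\frac{2a}{\ell}+O_T\le\frac{2a}{\ell}+8b.$$
Multiplying the inequality in (iii) by $m(\alpha)$, we obtain
$$\frac{a}{64n}<m(\alpha)\,a(\mathcal B')\le K\Big(Z+\frac{2a}{\ell}+8b\Big)=K(Z+8b)+\frac{a}{128n}.$$
Hence $a\le1024nK(Z+b)$, and this also holds when $T=|V|$.

In view of (3), we can take $K_j=\max\{1024nK,\ 1+n\ell\tau K\}$. ∎

For the empty box, $a=|W|$ and $b=0$. The sum of three independent runs of $\mathrm{Est}$ is below $|W|/K_0$ with probability at most $1/8$. By Markov's inequality, it exceeds $24K_0|W|$ with probability at most $1/8$. Conditioning does not enlarge the diagrams, so Fact 1 applies. This proves item 2 of Theorem 2 and completes its proof.

## 5 Discussion

Table 1 summarizes the classification. By Example 1 and Propositions 1 and 2, each row contains strictly more constraints than the previous one.

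| Representation of the $k$ classifiers | Tractable constraints | Detection | Other constraints |
|---|---|---|---|
| Separate DNNF circuits | products | P | NP-complete |
| Separate d-DNNF or Decision-DNNF circuits, intermediate variables allowed | linear | RP | NP-complete |
| Separate OBDDs, no intermediate variables | cube-closed | P, with an FPRAS for $\lvert W\rvert$ | NP-complete |
| One joint DNNF circuit | all | P | none |

*Table 1: Complexity of detecting a violation of a fixed constraint.*

The classification has several consequences for the queries of Audemard, Koriche, and Marquis (2020).

- **Ambiguous and unclassified instances.** Let $k\ge2$ Boolean classes be given as separate OBDDs. Detecting an instance with several labels is NP-complete, and so is detecting one with no label. Yet the instances with one defect *or* the other can be enumerated, sampled and approximately counted.
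- **Similarity of classes.** For two such classes, deciding whether the Jaccard index $J$ is positive is NP-complete. However, $1-J$ has an FPRAS. Indeed, it equals $2\Delta/(n_1+n_2+\Delta)$, where $n_1,n_2$ are the sizes of the classes and $\Delta$ counts the violations of equality.
- **Irrelevant and monotone features.** These queries compare the two conditionings of a classifier, by equality and by implication respectively. Conversely, the two classifiers of Proposition 4 can be placed under a decision on a fresh feature. Irrelevance is thus in coRP for d-DNNF but coNP-complete for DNNF. Monotonicity is coNP-complete already for Decision-DNNF.

Several ingredients have precedents. The recursion of Proposition 9, which eliminates one diagram at a time, follows the outline of Gurjar et al. (2017). They build on the OBDD equivalence test of Savický and Wegener (1997), and their result gives detection for constraints defined by linear equations over a field. Their recursion passes linear identities to the next level. Ours passes boxes and argues on a cheapest violation, which is what allows constraints such as $R_9$.

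For Boolean labels, the linear constraints are the *balanced* relations of Chen, Jansen, and Pieterse (2020), who characterize them in essentially the way of Proposition 1. Proposition 3 extends the classical two-order reduction for OBDD entailment. The idea of using several colours of tests, of which all but one can be read together, appears with three colours in the proof by Arenas et al. (2026) that d-DNNF is not polynomially closed under negation.

Keeping a small random summary of prefixes is in the spirit of approximate counting for automata (Arenas et al. 2021), and of domain reduction for total variation distance (Bhattacharyya et al. 2026). In Proposition 10, the violations are not given by a single automaton or by a linear combination of such programs. Cube-closedness is the only property of $R$ that the proof uses.

## 6 Conclusion

For every fixed constraint on the labels of separately compiled classifiers, we have determined the complexity of detecting a violation in DNNF, in d-DNNF and Decision-DNNF with intermediate variables, and in OBDD without them. For OBDD, the same boundary governs enumeration, optimization and approximate counting, assuming NP ≠ RP.

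Some questions remain. Our algorithms for OBDD have exponents that grow at least exponentially with $k$, and we make no claim about their practical efficiency. We give no approximation scheme for linear constraints on d-DNNF. Finally, consider FBDDs without intermediate variables, and structured d-DNNF circuits with unrelated vtrees. For these languages, Theorem 1 shows that linear constraints are in RP and that constraints which are not cube-closed are NP-complete. The constraints in between, of which $R_9$ is a concrete example, are left open.

## References

Arenas, M.; Broadrick, O.; Liew, V.; and Van den Broeck, G. 2026. d-DNNF is not polynomially closed under negation. arXiv:2612.32138.

Arenas, M.; Croquevielle, L. A.; Jayaram, R.; and Riveros, C. 2021. #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM* 68(6):48:1–48:40.

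Audemard, G.; Koriche, F.; and Marquis, P. 2020. On tractable XAI queries based on compiled representations. In *Proc. of KR'20*, 838–849.

Bhattacharyya, A.; Cormode, G.; Fu, Y.; and Meel, K. S. 2026. Total variation distance estimation through domain reduction. arXiv:2609.18707.

Blum, M.; Chandra, A. K.; and Wegman, M. N. 1980. Equivalence of free Boolean graphs can be decided probabilistically in polynomial time. *Information Processing Letters* 10(2):80–82.

Chen, H.; Jansen, B. M. P.; and Pieterse, A. 2020. Best-case and worst-case sparsifiability of Boolean CSPs. *Algorithmica* 82:2200–2242.

Darwiche, A. 2001. On the tractable counting of theory models and its application to truth maintenance and belief revision. *Journal of Applied Non-Classical Logics* 11(1–2):11–34.

Darwiche, A., and Huang, J. 2002. Testing equivalence probabilistically. Technical Report D-123, Computer Science Department, UCLA.

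Darwiche, A., and Marquis, P. 2002. A knowledge compilation map. *Journal of Artificial Intelligence Research* 17:229–264.

Fortune, S.; Hopcroft, J.; and Schmidt, E. M. 1978. The complexity of equivalence and containment for free single variable program schemes. In *Proc. of ICALP'78*, 227–240.

Gurjar, R.; Korwar, A.; Saxena, N.; and Thierauf, T. 2017. Deterministic identity testing for sum of read-once oblivious arithmetic branching programs. *Computational Complexity* 26(4):835–880.

Kimmig, A.; Van den Broeck, G.; and De Raedt, L. 2017. Algebraic model counting. *Journal of Applied Logic* 22:46–62.

Savický, P., and Wegener, I. 1997. Efficient algorithms for the transformation between different types of binary decision diagrams. *Acta Informatica* 34:245–256.

Sinclair, A., and Jerrum, M. 1989. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* 82(1):93–133.
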